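\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\rd}{{\rm d}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\mm}{{\mathfrak m}_\alpha}
\newcommand{\OX}{{\overline X}}
\newcommand{\OV}{{\overline V}}
\newcommand{\TX}{{\widetilde X}}
\newcommand{\tm}{{\widetilde m}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\mc}[1]{\mathcal{#1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A sharp rescaling threshold]{A sharp rescaling threshold for the uniform-in-time mean-field limit of Consensus-Based Optimization with degenerate noise and smooth separable objectives}
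\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang and Kouhkouh proved a uniform-in-time mean-field estimate for Consensus-Based Optimization (CBO) when the consensus point is multiplied by a sufficiently small $\kappa$. We determine, to exponential order in the inverse temperature $\alpha$, how small $\kappa$ must be when there is no additive noise and the drift and noise strengths satisfy $\lambda>3\sigma^2>0$. Let $f(x)=\sum_k f_k(x_k)$ be smooth, with standard growth conditions and a unique global minimizer $x^*\neq0$. The largest interval $(0,\kappa_*)$ on which the estimate holds for all admissible initial laws satisfies
\[
\lim_{\alpha\to\infty}\frac1\alpha\log\frac1{\kappa_*}=\frac{\max_k\,(f_k(0)-\min f_k)}{1+2\lambda/\sigma^2}.
\]
For slightly smaller exponents and suitable fixed initial laws, the mean-field dynamics oscillates forever, although it has a unique invariant measure and every finite swarm converges to the origin. The sufficient condition extends to nonsmooth and nonseparable objectives.
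\end{abstract}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} is a derivative-free method in which a swarm of particles is attracted to a weighted average of its own positions. Most of its convergence theory concerns the limit of infinitely many particles. Since the method is run for a long time, one would like this limit to be uniform in time.

Consider the problem
\[
\text{Find }\;x^*\in\operatorname*{argmin}_{x\in\RR^d}f(x).
\]
The rescaled CBO model of \cite{HHKK,HKself,HK} is the system
\begin{equation}\label{particle}
\rd X^i_t=-\lambda\big(X^i_t-\kappa\,\mm(\rho^N_t)\big)\rd t+\sigma\big(\delta\,\mathbb I_d+D(X^i_t-\kappa\,\mm(\rho^N_t))\big)\rd B^i_t,\qquad 1\le i\le N.
\end{equation}
Here $\kappa\in(0,1)$, $\delta\ge0$, $D(x)=\operatorname{diag}(|x_1|,\dots,|x_d|)$, and $\rho^N_t$ is the empirical measure. The $B^i$ are independent Brownian motions and the $X^i_0$ are i.i.d.\ with law $\rho_0$. The consensus point is
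\[
\mm(\mu):=\frac{\int x\,\omega(x)\,\mu(\rd x)}{\int\omega(x)\,\mu(\rd x)},\qquad \omega(x):=e^{-\alpha(f(x)-f(0))},
\]
where we have normalized the weight by $\omega(0)=1$. The mean-field dynamics is
\begin{equation}\label{MF}
\rd\OX_t=-\lambda\big(\OX_t-\kappa\,\mm(\rho_t)\big)\rd t+\sigma\big(\delta\,\mathbb I_d+D(\OX_t-\kappa\,\mm(\rho_t))\big)\rd B_t,\qquad\rho_t=\operatorname{Law}(\OX_t).
\end{equation}
Let $\OX^i$ solve \eqref{MF} with the initial value and the Brownian motion of $X^i$. Huang and Kouhkouh \cite[Theorem 2.8]{HK} proved that
\begin{equation}\label{UiT}
\sup_{t\ge0}\EE\big[|X^1_t-\OX^1_t|^2\big]\le\frac{C_{\rm MFL}}N\qquad\text{for all }N,
\end{equation}
if $\rho_0$ has sixteen moments, $\lambda$ is large and $\kappa$ is small. They allow $\delta=0$, which is also the value in their numerical example. Their explicit conditions are $\lambda>3\sigma^2$ and $\kappa<1/(2(1+L))$, where $L$ is a squared local Lipschitz constant of $\mm$. The latter forces $\kappa<2e^{-\alpha(f(0)-\min f)}$; see Remark \ref{rem:compare}. We ask how much of this restriction is necessary.

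\subsection{Related results}
Finite-time estimates with rate $1/N$ were obtained in \cite{GHV}. For the original model ($\kappa=1$, $\delta=0$), Gerber, Hoffmann, Kim and Vaes \cite{GHKV} proved \eqref{UiT} for bounded Lipschitz objectives, with $\sigma$ below a bound that is exponentially small in $\alpha$. Uniform-in-time results are also available for a model with a cut-off \cite{BEZ}, for modified weights \cite{CLS}, and for kinetic and minimax variants \cite{HaHK,BDEZ}. For \eqref{MF} with $\delta>0$ and sufficiently small $\kappa$, convergence to a unique invariant measure is established in \cite{HKself,HKS}. To our knowledge, no necessary condition on $\kappa$ for \eqref{UiT} has been published.

It has been known since the work of Scheutzow \cite{Sch} that McKean--Vlasov equations can oscillate, and such oscillations are a familiar obstruction to uniform-in-time limits. Our task is to find them in \eqref{MF} and to locate their onset.

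\subsection{A key observation}
Throughout, we write
\[
m_t:=\mm(\rho_t),\quad b_t:=\kappa m_t,\quad v:=\lambda+\frac{\sigma^2}2,\quad p:=1+\frac{2\lambda}{\sigma^2},\quad\gamma_r:=\frac{\sigma^2}2(p-r),
\]
so that $\gamma_1=\lambda$. Let $\delta=0$ and $d=1$. The process $W_t=\int_0^t\operatorname{sgn}(\OX_s-b_s)\,\rd B_s$, with $\operatorname{sgn}0=1$, is a Brownian motion, and
\begin{equation}\label{linear}
\rd\OX_t=-\lambda(\OX_t-b_t)\,\rd t+\sigma(\OX_t-b_t)\,\rd W_t.
\end{equation}
If $b$ is continuously differentiable, this gives
\begin{equation}\label{duhamel}
\OX_t=b_t+G_{0,t}(\OX_0-b_0)-\kappa\int_0^tG_{s,t}\,\dot m_s\,\rd s,\qquad G_{s,t}:=e^{-v(t-s)+\sigma(W_t-W_s)}.
\end{equation}
With $\|Z\|_r:=\EE[|Z|^r]^{1/r}$ we have $\|G_{s,t}\|_r=e^{-\gamma_r(t-s)}$. Thus $p$ is the tail exponent of Kesten and Goldie \cite{Kes,Gol} for this equation. In higher dimension the same formulas hold in each coordinate, with independent Brownian motions.

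Formula \eqref{duhamel} suggests the following mechanism. Suppose that $m_t$ drops from $x^*>0$ to $0$. The swarm is then left behind at a distance of order $\kappa$ from its new centre. After a delay of order $\log(1/\kappa)$, the noise has carried a fraction of about $\kappa^p$ of it to $x^*$, where the weight is $e^{\alpha(f(0)-f(x^*))}$. If the product of these two numbers is large, the consensus point returns to $x^*$. Later this fraction decays, the consensus point drops again, and the cycle restarts.

The difficulty is that the consensus point might instead descend too slowly to produce a new excursion. We exclude this by proving that, up to negligible errors, $m_t$ \emph{increases} between two consecutive drops.

\begin{remark}\label{rem:inv}
For $\delta=0$, the only invariant measure of \eqref{MF} is the Dirac mass $\bm\delta_0$. Indeed, if $b_t\equiv b$, then $\OX_t\to b$ almost surely by \eqref{duhamel}. An invariant measure therefore equals $\bm\delta_b$, and $b=\kappa b$ gives $b=0$. The rescaling was motivated in \cite{HK} by the non-uniqueness of invariant measures for the original model. Our example shows that uniqueness does not suffice for \eqref{UiT}.
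\end{remark}

\subsection{Main contribution}
Let $\delta=0$ and $\lambda>3\sigma^2>0$. Denote by $|x|_0$ the number of nonzero coordinates of $x$, and set
\begin{equation}\label{Theta}
\Theta:=\frac1p\,\sup_{x\neq0}\frac{f(0)-f(x)}{|x|_0}.
\end{equation}
For all objectives considered in \cite{HK}, we prove \eqref{UiT} when $\kappa\le e^{-\theta\alpha}$, $\theta>\Theta$, and $\alpha$ is large (Theorem \ref{thm:sub}). This divides the exponent required in \cite{HK} by at least $p>7$.

Next let $d=1$ and let $f$ be smooth with a unique global minimizer $x^*\neq0$. We take $\kappa=e^{-\theta\alpha}$ with $\theta$ in an explicit interval $(\Theta_-,\Theta)$, which is $(0,\Theta)$ if $f$ is convex. For large $\alpha$ and an explicit class of initial laws independent of $\alpha$, we prove that $m_t$ follows a square wave between $0$ and $x^*$ forever, and we compute its period to leading order. The mean-field error is then bounded below independently of $N$ (Theorem \ref{thm:super}). This persists for all sufficiently small $\delta>0$, depending on $\alpha$.

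Together, the two theorems show that $\Theta$ is the exact exponent for smooth separable objectives with a unique minimizer $x^*\ne0$, in every dimension (Corollary \ref{cor}). We make no claim about sharpness for nonseparable objectives, about $\delta>0$ fixed as $\alpha\to\infty$, or about $\kappa=e^{-o(\alpha)}$.

\section{Uniform-in-time estimate below the threshold}

From now on $\lambda>3\sigma^2>0$, $\alpha\ge1$ and $0\le\delta\le1$. The following hypothesis is that of \cite{HK}.

\begin{assum}\label{A1}
With $\underline f=\min f$, there are $s\ge0$ and $L_f,\ell,c_\ell,C_\ell,c_u,C_u>0$ such that, for all $x,y\in\RR^d$,
\begin{enumerate}
\item $|f(x)-f(y)|\le L_f(1+|x|+|y|)^s|x-y|$;
\item $c_\ell|x|^\ell-C_\ell\le f(x)-\underline f\le c_u|x|^\ell+C_u$.
\end{enumerate}
\end{assum}

We write $\mathscr P_r$ for the probability measures with finite $r$-th moment, $W_2$ for the Wasserstein distance, $\mu(\phi)=\int\phi\,\rd\mu$, and $\bar\rho^N_t$ for the empirical measure of the $\OX^i_t$. We use three known facts.

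\begin{lemma}[{\cite[Lemmas 2.2, 2.3 and 2.6]{HK}, following \cite{GHV}}]\label{lem:known}
Let Assumption \ref{A1} hold.
\begin{enumerate}
\item If $\rho_0\in\mathscr P_r$ with $r\ge2$, then \eqref{particle} and \eqref{MF} have unique strong solutions, with bounded $r$-th moments on bounded time intervals.
\item For each $R$ there is $L_{\alpha,R}$ such that $|\mm(\mu)-\mm(\nu)|\le L_{\alpha,R}W_2(\mu,\nu)$ whenever $\mu(|\cdot|^2)\le R$ and $\nu\in\mathscr P_2$.
\item If $\sup_t\rho_t(|\cdot|^4)<\infty$, then $\sup_t\EE|\mm(\bar\rho^N_t)-\mm(\rho_t)|^2=O(1/N)$.
\end{enumerate}
\end{lemma}

We also need two bounds whose constants do not grow with $\alpha$. They are variants of \cite[Lemma 3.3]{CCTT} and \cite[Lemma 5.13]{GHKV}.

\begin{lemma}\label{lem:m}
Let Assumption \ref{A1} hold.
\begin{enumerate}
\item For each $j\ge1$ there is $C_j$, independent of $\alpha$, such that $\mu(|\cdot|^j\omega)/\mu(\omega)\le C_j(1+\mu(|\cdot|))^j$ for all $\mu\in\mathscr P_1$.
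\item There is $\beta=\beta(\alpha)>0$ such that $|\mm(\mu)-\mm(\nu)|\le2W_2(\mu,\nu)$ whenever $\mu$ and $\nu$ have second moments at most $\beta$. In particular, $|\mm(\mu)|^2\le4\mu(|\cdot|^2)$ for such $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The ball of radius $R=1+2\mu(|\cdot|)$ has mass at least $1/2$. For a constant $K$ depending only on $f$, we have $f(x)\ge\max_{|y|\le R}f(y)+\frac{c_\ell}2|x|^\ell$ when $|x|\ge KR$. The ratio is therefore at most $(KR)^j+2\sup_x|x|^je^{-c_\ell|x|^\ell/2}$.

(2) The function $\omega$ is globally Lipschitz, say with constant $K_\alpha$, and $\omega(0)=1$. Hence $|x\omega(x)-y\omega(y)|\le(1+K_\alpha|x|+K_\alpha|y|)|x-y|$. The numerators of $\mm(\mu)$ and $\mm(\nu)$ are thus $O(\sqrt\beta)$ and differ by at most $(1+2K_\alpha\sqrt\beta)W_2(\mu,\nu)$. The denominators are $1+O(\sqrt\beta)$ and differ by at most $K_\alpha W_2(\mu,\nu)$. It remains to take $\beta$ small.
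\end{proof}

For $r\in[2,p)$ and $x,b\in\RR$, Young's inequality gives
\begin{equation}\label{young}
-\lambda r|x|^{r-2}x(x-b)+\frac{\sigma^2}2r(r-1)|x|^{r-2}(\delta+|x-b|)^2\le-\frac{r\gamma_r}2|x|^r+C_r(|b|+\delta)^r.
\end{equation}
Set $V^{(r)}_t=\frac1N\sum_{i,k}|X^i_{t,k}|^r$ and $V_t=V^{(2)}_t$. By \eqref{young} and Lemma \ref{lem:m}, there are $\kappa_0\in(0,1)$ and $c,C>0$, independent of $\alpha$, $N$ and $\rho_0$, such that for $\kappa\le\kappa_0$ and $r\in\{2,4\}$,
\begin{equation}\label{drift}
\text{drift of }V^{(r)}_t\le
\begin{cases}
-cV^{(r)}_t+C&\text{always},\\
-cV^{(r)}_t&\text{if }\delta=0\text{ and }V_t\le\beta.
\end{cases}
\end{equation}
The first bound also holds for the derivative of $\sum_k\EE|\OX_{t,k}|^r$. In particular, for $\rho_0\in\mathscr P_4$, both dynamics have fourth moments bounded uniformly in time.

\begin{lemma}\label{lem:finite}
Let Assumption \ref{A1} hold, $\rho_0\in\mathscr P_4$ and $\kappa\le\kappa_0$. For every $N$, $\EE[X^1_t]$ converges as $t\to\infty$. If $\delta=0$, all particles converge to $0$ almost surely.
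\end{lemma}

\begin{proof}
Second moments are bounded, so convergence in law implies convergence of the mean. If $\delta>0$, then \eqref{particle} has locally Lipschitz coefficients, a uniformly elliptic diffusion matrix, and the coercive Lyapunov function $V$. Such a diffusion converges in law to its unique invariant measure \cite[Chapter 4]{Kha}.

Let $\delta=0$. By \eqref{drift}, $e^{ct}V_t$ is a supermartingale until $V$ reaches $\beta$. From a configuration with $V\le\beta/2$, the swarm therefore converges to $0$ with probability at least $1/2$.

To reach such a configuration, choose an even $j$ with $\kappa N^{1/j}<1$, and temporarily replace $\lambda$ by $\lambda'$. Since $|\mm(\rho^N_t)_k|^j\le\sum_i|X^i_{t,k}|^j$, H\"older's inequality bounds the drift of $V^{(j)}$ by
\[
\big(-j\lambda'(1-\kappa N^{1/j})+C_{j,N}\big)V^{(j)}\le-V^{(j)}
\]
for large $\lambda'$. Given $R$, there is thus a time $T$ such that $V_T\le\beta/2$ with probability at least $1/2$ whenever $V_0\le R$. Passing from $\lambda$ to $\lambda'$ is a Girsanov transformation whose integrand has entries $\pm(\lambda'-\lambda)/\sigma$. By the Cauchy--Schwarz inequality, the same event has probability bounded below for the original system.

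The probability of convergence to $0$ is consequently bounded below on each set $\{V\le R\}$. Fatou's lemma gives $\liminf_tV_t<\infty$ almost surely, and L\'evy's zero--one law concludes the proof.
\end{proof}

\begin{theorem}\label{thm:sub}
Let Assumption \ref{A1} hold, $\delta=0$ and $\theta>\Theta$. There is $\alpha_0=\alpha_0(f,d,\lambda,\sigma,\theta)$ such that the following holds for all $\alpha\ge\alpha_0$, $0<\kappa\le e^{-\theta\alpha}$ and $\rho_0\in\mathscr P_4$. We have $\EE|\OX_t|^2\to0$ as $t\to\infty$, and \eqref{UiT} holds with a constant independent of $N$.
\end{theorem}

\begin{proof}
\emph{Step 1: the mean-field law collapses.} In this step constants do not depend on $\alpha$, $\kappa$ or $\rho_0$. By \eqref{drift} and Lemma \ref{lem:m}(1), $\bar m:=\limsup_t|m_t|\le C$. Fix $r\in[2,p)$ with $r\theta>p\Theta$. Write $\OX_{t,k}=G^k_{0,t}\OX_{0,k}+Z_{t,k}$, where $Z_{\cdot,k}$ solves \eqref{linear} in the $k$-th coordinate with initial value $0$. The first term tends to $0$ in $L^2$. Since $b$ is deterministic, the $Z_{t,k}$, $1\le k\le d$, are independent, and \eqref{young} gives
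\begin{equation}\label{Zbound}
\limsup_{t\to\infty}\|Z_{t,k}\|_r\le C\kappa\bar m.
\end{equation}

Outside a fixed ball we have $\omega\le1$. For $x$ in that ball, let $S=\{k:|x_k|>1/\alpha\}$. Setting the other coordinates to zero changes $f$ by at most $C/\alpha$, so \eqref{Theta} gives $\omega(x)\le Ce^{\alpha p\Theta|S|}$. Hence, for all $x$,
\[
|x|\,\omega(x)\le C|x|+C\sum_{\emptyset\neq S\subset\{1,\dots,d\}}\ \prod_{k\in S}e^{\alpha p\Theta}\one_{\{|x_k|>1/\alpha\}}.
\]
Also $\omega\ge c$ on $\{|x|\le1/\alpha\}$, so $\liminf_t\rho_t(\omega)\ge c/2$ for large $\alpha$ by \eqref{Zbound}. Independence and Markov's inequality now yield
\[
\bar m\le C\kappa\bar m+C\sum_{j=1}^d\Big(e^{\alpha p\Theta}(C\alpha\kappa\bar m)^r\Big)^j.
\]
Since $\bar m\le C$ and $r\theta>p\Theta$, the right-hand side is at most $\bar m/2$ for large $\alpha$. Thus $\bar m=0$, and $\EE|\OX_t|^2\to0$.

\emph{Step 2: bounded time intervals.} Constants may now depend on everything except $t$ and $N$. Set $\mc D_t=\frac1N\sum_i|X^i_t-\OX^i_t|^2$ and $\OV_t=\bar\rho^N_t(|\cdot|^2)$. As in \cite{HK}, It\^o's formula gives
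\begin{equation}\label{sync}
\frac{\rd}{\rd t}\EE\mc D_t\le-(2\lambda-2\sigma^2-\lambda\kappa)\,\EE\mc D_t+(\lambda\kappa+2\sigma^2\kappa^2)\,\EE|\mm(\rho^N_t)-m_t|^2.
\end{equation}
For each fixed $a>0$, the fourth moment bound implies
\begin{equation}\label{cheb}
\EE\big[(1+\OV_t)\one_{\{\OV_t\ge\EE\OV_t+a\}}\big]\le C\operatorname{Var}(\OV_t)\le C/N.
\end{equation}
On $\{\OV_t<\EE\OV_t+1\}$, Lemma \ref{lem:known}(2) bounds $|\mm(\rho^N_t)-\mm(\bar\rho^N_t)|^2$ by $C\mc D_t$. On the complement, Lemma \ref{lem:m}(1) bounds it by $C(1+\OV_t+\mc D_t)$. With Lemma \ref{lem:known}(3) we obtain $\EE|\mm(\rho^N_t)-m_t|^2\le C\,\EE\mc D_t+C/N$. Therefore $\sup_{t\le T}\EE\mc D_t\le C_T/N$ for every $T$.

\emph{Step 3: large times.} Choose $T$ such that $\EE\OV_t\le\beta/16$ for $t\ge T$. Since $V_T\le2\OV_T+2\mc D_T$, the event $\{V_T>\beta/2\}$ forces $\OV_T>\beta/8$ or $\mc D_T>\beta/8$. Step 2 and \eqref{cheb} give
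\[
\EE\big[(1+V_T)\one_{\{V_T>\beta/2\}}\big]\le C/N.
\]
Let $\tau=T$ on this event, and otherwise let $\tau$ be the first time after $T$ at which $V=\beta$. On $[T,\tau)$ the drift of $V$ is nonpositive, and its quadratic variation grows at rate at most $CV^{(4)}_t/N$. The second line of \eqref{drift} gives $\EE\int_T^\tau V^{(4)}_t\rd t\le C$. Doob's inequality then yields $\PP(T<\tau<\infty)\le C/N$. Applying the first line of \eqref{drift} after time $\tau$, we find for $t\ge T$
\[
\EE\big[(1+V_t)\one_{\{V_t>\beta\}}\big]\le C\,\EE\big[(1+V_\tau)\one_{\{\tau<\infty\}}\big]\le C/N.
\]
The same bound holds for $\OV_t$ by \eqref{cheb}. We use Lemma \ref{lem:m}(2) when $\max(V_t,\OV_t)\le\beta$, and Lemma \ref{lem:m}(1) otherwise. Together with Lemma \ref{lem:known}(3), this gives
\[
\EE|\mm(\rho^N_t)-m_t|^2\le8\,\EE\mc D_t+C/N,\qquad t\ge T.
\]
The factor $8$ does not depend on $\alpha$. For large $\alpha_0$, \eqref{sync} therefore becomes $\frac{\rd}{\rd t}\EE\mc D_t\le-\lambda\,\EE\mc D_t+C/N$ on $[T,\infty)$. This proves \eqref{UiT}.
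\end{proof}

\begin{remark}\label{rem:compare}
Let $x^*\neq0$ and $\Delta=f(0)-\underline f$. Take $\mu=\bm\delta_0$ and $\nu=(1-e^{-\alpha\Delta})\bm\delta_0+e^{-\alpha\Delta}\bm\delta_{x^*}$. Then $|\mm(\nu)|\ge|x^*|/2$ and $W_2^2(\mu,\nu)=e^{-\alpha\Delta}|x^*|^2$. The constant in the inequality $|\mm(\mu)-\mm(\nu)|^2\le LW_2^2(\mu,\nu)$ used in \cite{HK} is thus at least $e^{\alpha\Delta}/4$. By comparison, $\Theta\le\Delta/p$.
\end{remark}

\section{Failure of the estimate above the threshold}

\begin{assum}\label{A2}
The dimension is $d=1$, and the following hold.
\begin{enumerate}
\item $f$ satisfies Assumption \ref{A1} and is of class $C^3$, and its first three derivatives grow at most polynomially. It has a unique global minimizer $x^*$, and $x^*>0$.
\item $\rho_0$ has finite moments of all orders, and $\int_{(0,\infty)}x^{p/2}\log(x/x^*)\,\rho_0(\rd x)<0$.
\end{enumerate}
\end{assum}

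The case $x^*<0$ follows by reflection. Condition (2) holds for centred Gaussians of small variance. It also holds for the uniform law on $[-R,R]$ when $0<R<x^*e^{2/(p+2)}$, so $x^*$ may lie in the interior of the support.

Set $\Delta=f(0)-f(x^*)$ and $\Delta_-=f(0)-\min_{x\le0}f(x)\in[0,\Delta)$. Then $\Theta=\Delta/p$. For $0<\theta<\Theta$, define
\[
\Theta_-:=\Theta\Big(1-\big(1-\Delta_-/\Delta\big)^2\Big)<\Theta,\qquad\tau_\pm:=\frac1v\Big(\sqrt\Theta\pm\sqrt{\Theta-\theta}\Big)^2.
\]
We have $\Theta_-=0$ whenever $f\ge f(0)$ on $(-\infty,0]$, in particular for convex $f$.

\begin{theorem}\label{thm:super}
Let Assumption \ref{A2} hold, fix $\theta\in(\Theta_-,\Theta)$ and $\varepsilon>0$, and let $\kappa=e^{-\theta\alpha}$. For every sufficiently large $\alpha$ there is $\delta_0>0$ such that the following hold for all $\delta\in[0,\delta_0]$.
\begin{enumerate}
\item There are times $t_n\uparrow\infty$ such that, for all $n\ge1$, $|t_{n+1}-t_n-\alpha\tau_+|\le\varepsilon\alpha$ and
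\begin{equation}\label{wave}
\begin{aligned}
|m_{t_n+\alpha\tau}|&\le\varepsilon&&\text{for }0\le\tau\le\tau_--\varepsilon,\\
|m_{t_n+\alpha\tau}-x^*|&\le\varepsilon&&\text{for }\tau_-+\varepsilon\le\tau\le\tau_+-\varepsilon.
\end{aligned}
\end{equation}
\item For every $N\ge1$,
\[
\limsup_{t\to\infty}\big|\EE[X^1_t]-\EE[\OX_t]\big|\ge\frac{\kappa x^*}3.
\]
In particular, \eqref{UiT} fails for every coupling of the two dynamics.
\end{enumerate}
\end{theorem}

We shall construct a class $\mc K$ of laws which the flow reaches from $\rho_0$, and to which it returns after each cycle. Until the proof of the theorem itself, $\delta=0$.

We begin with the constants. Let
\[
q:=\frac{p\sqrt\Theta}{\sqrt\Theta+\sqrt{\Theta-\theta}}\in\Big(\frac p2,p\Big),\qquad\gamma:=\gamma_q\in(0,\lambda).
\]
Then $q>7/2$ and $q\theta=\Delta(1-\sqrt{1-\theta/\Theta})$. The condition on $\theta$ thus gives
\begin{equation}\label{qtheta}
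\Delta_-<q\theta<\Delta.
\end{equation}
Fix $\gamma'\in(\gamma,\min(\lambda,q\gamma))$, and fix $Q_0\ge p$ with $Q_0\theta\ge\Delta+2$. Then fix $\tau_0\in(0,\tau_-)$ with
\begin{equation}\label{tau0}
\lambda\tau_0<\theta,\qquad(Q_0|\gamma_{Q_0}|+\lambda)\tau_0\le1.
\end{equation}
Finally, put
\[
Q:=Q_0+\frac\theta{\sigma^2\tau_0}+2,\qquad K:=2|\gamma_Q|+1,\qquad s_0:=\alpha\tau_0,\qquad h:=(\log\alpha)^2.
\]
Below, $\alpha$ is large. The constants $c,C>0$ and all $O(\cdot)$ and $o(\cdot)$ terms depend only on $f,\lambda,\sigma,\theta,\varepsilon$ and the law in Assumption \ref{A2}. We write $A\lesssim B$ for $A\le\alpha^CB$. Any such factor $\alpha^C$ is absorbed by $e^{-ch}$.

Let $\psi(x)=\min(x^{p/2},x^q)$ for $x\ge0$, so that $\psi(x+y)\le2^q(\psi(x)+\psi(y))$. The function $r\mapsto r\gamma_r$ is maximal at $p/2$. Hence, for $Z\ge0$ independent of $W$ and $0<a\le1$,
\begin{equation}\label{psi}
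\EE\psi(G_{0,t}Z)\le e^{-q\gamma t}\,\EE\psi(Z),\qquad\PP(G_{0,t}Z>a)\le a^{-q}\,\EE\psi(G_{0,t}Z).
\end{equation}

Write $x^\pm=\max(\pm x,0)$. The class $\mc K$ consists of the laws of random variables $X$, with all moments finite, which admit a decomposition $X^+=\xi+\eta$ with $\xi,\eta\ge0$ and
\begin{equation}\label{K}
\begin{gathered}
\|\xi\|_q\ge\kappa e^{-2\gamma h},\qquad\|\xi\|_Q\le\kappa e^{Kh},\qquad\EE\psi(\eta)\le e^{-\alpha\Delta-3\gamma h},\\
\EE|X|\le\kappa e^h,\qquad\EE\psi(X^-)\le\kappa^qe^h.
\end{gathered}
\end{equation}
Here $\xi$ represents the displacement caused by the latest drop of the consensus point, and $\eta$ the remains of earlier ones. We treat two kinds of initial data together, always taking $(\OX_0,\xi,\eta)$ independent of the Brownian motion.
\begin{itemize}
\item[(I)] $\OX_0$ has the law in Assumption \ref{A2}. We set $\xi=\OX_0^+$, $\eta=0$, $\vartheta=0$ and $\bar\tau=4\Theta/v$.
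\item[(II)] $\OX_0$ has a law in $\mc K$, with $\xi,\eta$ as in \eqref{K}. We set $\vartheta=\theta$ and $\bar\tau=\tau_+$.
\end{itemize}

The first lemma describes what would happen to $\xi$ if the centre $b_t$ stayed at $0$. Fix a smooth $\chi:\RR\to[0,1]$ which equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Split the weight into $\omega_1(x)=\chi(\alpha x)\omega(x)$ and $\omega_0=\omega-\omega_1$, and define
\[
\TX_t:=G_{0,t}\,\xi,\qquad u_t:=\EE\,\omega_1(\TX_t),\qquad z_t:=u_t^{-1}\,\EE[\TX_t\,\omega_1(\TX_t)],
\]
\[
I(\tau):=\frac{(\vartheta+v\tau)^2}{2\sigma^2\tau},\qquad r(t):=\frac p2+\frac{\vartheta\alpha}{\sigma^2t}.
\]
Direct computation shows that $I$ is convex, $I'(t/\alpha)=r(t)\gamma_{r(t)}$, and $I(\bar\tau)=\Delta$. In case (II) we also have $\{I<\Delta\}=(\tau_-,\tau_+)$ and $r(\alpha\tau_+)=q$. In both cases $I'(\bar\tau)\ge q\gamma$.

\begin{lemma}\label{lem:free}
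In both cases, uniformly for $s_0\le t\le\alpha(\bar\tau+1)$:
\begin{enumerate}
\item $u_t\lesssim e^{\alpha\Delta}\,\EE\TX_t^k\lesssim u_t$ whenever $|k-r(t)|\le\alpha^{-1/2}$;
\item $\log u_t=\alpha(\Delta-I(t/\alpha))+O(h)$ and $\dot u_t/u_t=-I'(t/\alpha)+o(1)$;
\item $z_t=x^*+o(1)$ and $c\alpha^{-4}\le\dot z_t\le C\alpha^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=r(t)\in[p/2,Q-2]$. On $\{\xi>0\}$ let $\zeta=\log\xi+\vartheta\alpha$; expectations involving $\zeta$ are restricted to this event. The convex function $\varphi(k)=\log\EE e^{k\zeta}$ is $O(h)$ on $[1,Q]$. In case (II) this follows from the first two bounds in \eqref{K} and H\"older's inequality. Thus $\varphi$ is $O(h)$-Lipschitz on $[2,Q-1]$. Moreover,
\begin{equation}\label{chernoff}
\log\EE\TX_t^k=\varphi(k)-\alpha I(t/\alpha)+\tfrac12\sigma^2t\,(k-r)^2.
\end{equation}
Let $\EE^r$ denote expectation for the law tilted by $e^{r\zeta}$. Since $\EE^re^{\pm\zeta}\le e^{Ch}$, we have $\EE^r|\zeta|^3\le Ch^3$. In case (I) this law does not depend on $\alpha$ or $t$, and $\EE^r\zeta<\log x^*$ by Assumption \ref{A2}(2). Fix a compact interval $J$ with $\log x^*$ in its interior, lying strictly to the right of $\EE^r\zeta$ in case (I).

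On $\{\xi>0\}$, the variable $\log\TX_t$ has density
\begin{align*}
\varrho_t(y)&=\frac{e^{-\alpha I(t/\alpha)}}{\sqrt{2\pi\sigma^2t}}\,\EE\exp\Big(r(\zeta-y)-\frac{(\zeta-y)^2}{2\sigma^2t}\Big)\\
&=\frac{e^{-ry}\,\EE\TX_t^r}{\sqrt{2\pi\sigma^2t}}\,\EE^r\exp\Big(-\frac{(\zeta-y)^2}{2\sigma^2t}\Big).
\end{align*}
For $y\in J$ the last expectation is $1-o(1)$. For all $y$, the first expression and its time derivative give $\varrho_t+|\partial_t\varrho_t|\le Ct^{-1/2}e^{-ry}\EE\TX_t^r$.

Since $f$ is locally Lipschitz, $c\alpha^{-1}e^{\alpha\Delta}\le\int_J\omega(e^y)\rd y\le Ce^{\alpha\Delta}$. Outside $J$ we have $\omega_1(e^y)\le e^{\alpha(\Delta-c)}\one_{\{y\ge-\log\alpha\}}$. Consequently, the complement of $J$ contributes only $O(e^{-c\alpha}u_t)$ to $u_t$, to $u_tz_t$, and to their derivatives. With \eqref{chernoff}, this proves (1) and the first part of (2).

Let $\nu$ be the probability measure on $J$ with density proportional to $\omega(e^y)\varrho_t(y)$. It concentrates at $\log x^*$, so $z_t=x^*+o(1)$. Its density is at most $C\alpha$, so its variance is at least $c\alpha^{-2}$. With $\phi=\partial_t\log\varrho_t$,
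\begin{equation}\label{cov}
\dot u_t/u_t=\nu(\phi)+O(e^{-c\alpha}),\qquad\dot z_t=\operatorname{Cov}_\nu(e^y,\phi(y))+O(e^{-c\alpha}).
\end{equation}
Let $\langle\cdot\rangle_y$ and $\operatorname{Cov}_y$ refer to $\EE^r$ reweighted by $e^{-(\zeta-y)^2/(2\sigma^2t)}$. Differentiation gives
\begin{align*}
\phi(y)&=-I'(t/\alpha)-\frac1{2t}+\frac1{\sigma^2t^2}\Big\langle-\vartheta\alpha(\zeta-y)+\tfrac12(\zeta-y)^2\Big\rangle_y,\\
\sigma^2t^2\phi'(y)&=\vartheta\alpha+y-\langle\zeta\rangle_y+\frac1{\sigma^2t}\operatorname{Cov}_y\Big(\zeta,\,-\vartheta\alpha\zeta+\tfrac12(\zeta-y)^2\Big).
\end{align*}
On $J$ the first line is $-I'(t/\alpha)+o(1)$, which completes (2). The second line is $y-\EE^r\zeta+o(1)\ge c$ in case (I), and $\theta\alpha+O(h^2)$ in case (II). Hence $c\alpha^{-2}\le\phi'\le C\alpha^{-1}$ on $J$. The covariance in \eqref{cov} equals
\[
\frac12\iint(e^y-e^{y'})(\phi(y)-\phi(y'))\,\nu(\rd y)\,\nu(\rd y'),
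\]
and the variance bound for $\nu$ now gives (3).
\end{proof}

The next proposition transfers this description to the nonlinear dynamics.

\begin{proposition}\label{prop:cycle}
In both cases there is a time $T=\alpha\bar\tau+O(h)$ such that $\rho_T\in\mc K$, and each inequality in \eqref{K} holds at that time with a factor $\alpha$ to spare. In case (II), \eqref{wave} holds with $t_n=0$ and with right-hand sides $\varepsilon/2$.
\end{proposition}

\begin{proof}
\emph{Step 1: the approximate consensus point.} By Lemma \ref{lem:free}(2), there is $T_0=\alpha\bar\tau+O(h)$ with $u_{T_0}=1$, and $\dot u_t/u_t\le-c$ for $|t-T_0|\le c\alpha$. Put $T=T_0+h$. Then
\begin{equation}\label{uT}
e^{-Ch}\le u_T\le e^{-(q\gamma-o(1))h}.
\end{equation}
The same lemma describes $u$ on $[s_0,T_0-h]$. In case (I) it is at least $e^{ch}$ throughout. In case (II) it increases until it exceeds $e^{ch}$, and then stays above this level. Define
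\[
\tm_t:=\frac{u_tz_t}{1+u_t},\qquad\text{so that}\qquad\dot\tm_t=\frac{u_t}{1+u_t}\Big(\dot z_t+\frac{z_t}{1+u_t}\,\frac{\dot u_t}{u_t}\Big).
\]
By Lemma \ref{lem:free}, $|\tm_t|+|\dot\tm_t|\le C\min(1,u_t)$ on $[s_0,T]$, and
\begin{equation}\label{mono}
\dot\tm_t\ge c\alpha^{-4}\frac{u_t}{1+u_t}\qquad\text{on }[s_0,T_0-h].
\end{equation}
Let $e_t=0$ in case (I), and $e_t=e^{-5\gamma h/2-\gamma't}$ in case (II). Our aim in Steps 2--4 is
\begin{equation}\label{boot}
|m_t-\tm_t|+|\dot m_t-\dot\tm_t|\le\alpha^{-5}\frac{u_t}{1+u_t}+e_t\qquad\text{on }[s_0,T].
\end{equation}

\emph{Step 2: two error terms.} Let $\mc L_b=-\lambda(x-b)\partial_x+\frac{\sigma^2}2(x-b)^2\partial_x^2$. By It\^o's formula, $m$ is $C^1$ and
\begin{equation}\label{quot}
(m_t,\dot m_t)=\Big(\frac{y_2}{y_1},\ \frac{y_4}{y_1}-\frac{y_2y_3}{y_1^2}\Big),\qquad y=\rho_t\big(\omega,\ x\omega,\ \mc L_{b_t}\omega,\ \mc L_{b_t}(x\omega)\big).
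\end{equation}
The initial second moments are bounded in both cases. So \eqref{drift} and Lemma \ref{lem:m}(1) give the a priori bounds
\begin{equation}\label{apriori}
|m_t|\le C,\qquad|\dot m_t|\le C\alpha^2\qquad(t\ge0).
\end{equation}
Write $y=(1,0,0,0)+\rho_t(\Phi_{b_t})+\rho_t(\Psi_{b_t})$, where
\[
\Phi_b=\big(\omega_1,x\omega_1,\mc L_b\omega_1,\mc L_b(x\omega_1)\big),\qquad\Psi_b=\big(\omega_0-1,x\omega_0,\mc L_b\omega_0,\mc L_b(x\omega_0)\big).
\]
The function $\Phi_b$ vanishes on $(-\infty,1/\alpha]$. By Assumption \ref{A2}(1), for $|b|\le1$,
\begin{equation}\label{test}
|\Phi_b|+|\partial_x\Phi_b|+|\partial_b\Phi_b|\lesssim e^{\alpha\Delta},\qquad|\Psi_b(x)|\lesssim|x|+|b|+e^{\alpha\Delta_-}\one_{\{x<-1/\alpha\}}.
\end{equation}
Set
\[
\mc A_t:=\big|\EE\Phi_{b_t}(\OX_t)-\EE\Phi_0(\TX_t)\big|,\qquad\mc B_t:=\big|\EE\Psi_{b_t}(\OX_t)\big|.
\]
Replacing $y$ by $(1,0,0,0)+\EE\Phi_0(\TX_t)$ in \eqref{quot} produces $(\tm_t,\dot\tm_t)$. Also $|\EE\Phi_0(\TX_t)|\le Cu_t$ on $[s_0,T]$. The quotients in \eqref{quot} are homogeneous of degree zero, so on this interval
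\begin{equation}\label{reduce}
|m_t-\tm_t|+|\dot m_t-\dot\tm_t|\le C\,\frac{\mc A_t+\mc B_t}{1+u_t}\qquad\text{if }\ \mc A_t+\mc B_t\le\frac{1+u_t}2.
\end{equation}

We first estimate $\mc B_t$. By \eqref{duhamel},
\[
|\OX_t-G_{0,t}\OX_0|\le R_t:=|b_t|+G_{0,t}|b_0|+\kappa\int_0^tG_{s,t}|\dot m_s|\,\rd s,
\]
and Minkowski's inequality gives, for $k\ge1$,
\begin{equation}\label{R}
\|R_t\|_k\le\kappa\Big(|m_t|+e^{-\gamma_kt}|m_0|+\int_0^te^{-\gamma_k(t-s)}|\dot m_s|\,\rd s\Big).
\end{equation}
In particular $\|R_t\|_q\lesssim\kappa$. From \eqref{test} and Markov's inequality,
\[
\mc B_t\lesssim e^{-\lambda t}\,\EE|\OX_0|+\|R_t\|_1+e^{\alpha\Delta_-}\Big(\EE\psi(G_{0,t}\OX_0^-)+\|R_t\|_q^q\Big).
\]

In case (I), on $[s_0,T]$ we have $u_t\ge e^{-Ch}$ and
\begin{equation}\label{negI}
\EE\psi(G_{0,t}\OX_0^-)\le C\,\EE\TX_t^{p/2}\lesssim e^{-\alpha\Delta}u_t.
\end{equation}
Together with \eqref{qtheta}, this gives
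\begin{equation}\label{BI}
\mc B_t\le e^{-c\alpha}u_t\qquad\text{on }[s_0,T].
\end{equation}

In case (II), suppose that $|m_s|+|\dot m_s|\le CU+e_s$ for all $s<t$, with some $U\in[0,1]$. Then \eqref{R} gives $\|R_t\|_1\le C\kappa(U+e^{-\gamma't})$ and $\|R_t\|_q\le C\kappa(U+e^{-\gamma t})$. For $t=0$ these bounds follow from \eqref{apriori}. By \eqref{qtheta}, \eqref{psi} and \eqref{K},
\begin{equation}\label{BII}
\mc B_t\le e^{-c\alpha}(U+e^{-\gamma't}).
\end{equation}

\emph{Step 3: the interval $[0,s_0]$ in case (II).} We claim that
\begin{equation}\label{layer}
|m_t|+|\dot m_t|\le e_t\qquad\text{on }[0,s_0].
\end{equation}
We have $\OX_t\le G_{0,t}\eta+\TX_t+R_t$. By \eqref{K}, \eqref{apriori} and \eqref{R}, $\|\TX_t+R_t\|_{Q_0}\le\kappa e^{Ch+|\gamma_{Q_0}|t}$. Hence \eqref{tau0} and \eqref{psi} give, for $t\le s_0$,
\[
|\EE\Phi_{b_t}(\OX_t)|\lesssim e^{\alpha\Delta}\,\PP(\OX_t>1/\alpha)\lesssim e^{-3\gamma h-q\gamma t}+e^{-\alpha+Ch-\lambda t}.
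\]
Thus $|\EE\Phi_{b_t}(\OX_t)|=o(e_t)$. If \eqref{layer} holds on $[0,t)$, then \eqref{BII} with $U=0$ gives $\mc B_t=o(e_t)$. By \eqref{quot}, $|m_t|+|\dot m_t|\le e_t/2$. This includes $t=0$, and \eqref{layer} follows by continuity.

\emph{Step 4: proof of \eqref{boot}.} Let $t\in[s_0,T]$ and assume \eqref{boot} on $[s_0,t)$. By continuity, it suffices to prove it at time $t$ with an additional factor $1/2$.

In case (II), \eqref{BII} applies with $U=\sup_{s_0\le s\le t}\min(1,u_s)$, and $U\le e^{Ch}u_t$ by Step 1. With \eqref{BI}, we obtain in both cases
\begin{equation}\label{Bfinal}
\mc B_t\le e^{-c\alpha}(u_t+e_t).
\end{equation}

To estimate $\mc A_t$, put $t'=\min(t,T_0-h)$ and split \eqref{duhamel} as
\begin{equation}\label{split}
\OX_t=\TX_t+G_{0,t}\eta+P_t+S_t-H_t,
\end{equation}
where
\begin{gather*}
P_t=G_{0,t}b_0^-+\kappa\int_0^{t'}G_{s,t}(\dot m_s)^-\rd s,\qquad S_t=b_t+\kappa\int_{t'}^tG_{s,t}(\dot m_s)^-\rd s,\\
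H_t=G_{0,t}(\OX_0^-+b_0^+)+\kappa\int_0^tG_{s,t}(\dot m_s)^+\rd s.
\end{gather*}
Let $k=p/2$ in case (I), and $k=\max(r(t),q)$ in case (II). Then $|k-r(t)|=O(h/\alpha)$, so
\begin{equation}\label{ku}
e^{\alpha\Delta}\,\EE\TX_t^k\lesssim u_t.
\end{equation}
Set $\iota=e^{-\gamma h/(4q)}$. Suppose that $G_{0,t}\eta$, $P_t$ and $|S_t|$ are at most $\iota$ and that $\TX_t<1/(2\alpha)$. Since $H_t\ge0$, both $\OX_t$ and $\TX_t$ then lie where $\Phi$ vanishes. Therefore \eqref{test} implies, for any fixed $a\in(0,1)$,
\begin{equation}\label{Asplit}
\begin{aligned}
e^{-\alpha\Delta}\mc A_t\lesssim{}&\PP(G_{0,t}\eta>\iota)+\PP(|S_t|>\iota)+\PP(P_t>\iota)\\
&+(\iota+\kappa)\,\EE\TX_t^k+\EE\big[H_t^a\TX_t^{k-a}\big].
\end{aligned}
\end{equation}
We bound the four terms involving $\eta$, $S$, $P$ and $H$.

The first vanishes in case (I). In case (II) it is at most $e^{-\alpha\Delta}e^{-11\gamma h/4-q\gamma t}$, by \eqref{psi} and \eqref{K}.

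Since $t-t'\le2h$, \eqref{apriori} gives $\|S_t\|_j\lesssim\kappa e^{2|\gamma_j|h}$ for every fixed $j\ge1$. As $\EE\TX_t^k\ge e^{-C\alpha}$, a large fixed $j$ yields $\PP(|S_t|>\iota)\le e^{-\alpha}\EE\TX_t^k$.

The bound on $P_t$ is where monotonicity is used. By \eqref{mono} and \eqref{boot}, we have $(\dot m_s)^-\le e_s$ for $s_0\le s<t'$. In case (II), \eqref{layer} and $\gamma_k\le\gamma<\gamma'$ then give
\[
\|P_t\|_k\le C\kappa e^{-5\gamma h/2}e^{-\gamma_kt}\le Ce^{-\gamma h/2}\|\TX_t\|_k,
\]
because $\|\xi\|_k\ge\|\xi\|_q\ge\kappa e^{-2\gamma h}$. In case (I) only $s\le s_0$ contributes, and $\|P_t\|_k\lesssim\kappa e^{\lambda s_0}\|\TX_t\|_k$, with $\kappa e^{\lambda s_0}\le e^{-c\alpha}$ by \eqref{tau0}. In both cases $\PP(P_t>\iota)\le e^{-ch}\EE\TX_t^k$.

For integers $0\le j\le t$, let $J_j=[j,j+1]\cap[0,t]$ and $n_j=\sup_{J_j}(|m|+|\dot m|)$. On $\{\xi>0\}$ we have $\OX_0^-=0$, and so
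\[
H_t^a\le C\kappa^a\sum_jn_j^a\sup_{s\in J_j}G_{s,t}^a.
\]
We use the independence of the increments of $W$ before, during and after $J_j$, together with $\EE\xi^{k-a}\le\|\xi\|_k^{k-a}$. This gives
\[
\frac{\EE[H_t^a\TX_t^{k-a}]}{\EE\TX_t^k}\le C\Big(\frac\kappa{\|\xi\|_k}\Big)^a\sum_{0\le j\le t}n_j^a\exp\Big(\frac{\sigma^2}2a(p-2k+a)j\Big).
\]
In case (I) this is $\lesssim e^{-a\theta\alpha+\sigma^2a^2T/2}$, which is exponentially small for a small fixed $a$. In case (II) take $a<2q-p$, so that the exponential is at most $e^{-cj}$. We have $n_j\le e^{-5\gamma h/2}$ for $j\le s_0-1$, and $n_j\lesssim1$ for all $j$. The ratio is therefore at most $Ce^{-a\gamma h/2}$.

Inserting these bounds in \eqref{Asplit} and using \eqref{ku}, we get $\mc A_t\le e^{-ch}(u_t+e_t)$. With \eqref{Bfinal} and \eqref{reduce}, this gives \eqref{boot} at time $t$ with the factor $1/2$. Thus \eqref{boot} holds on $[s_0,T]$.

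In case (II), $u_{\alpha\tau}$ is exponentially small for $\tau_0\le\tau\le\tau_--\varepsilon$, and exponentially large for $\tau_-+\varepsilon\le\tau\le\tau_+-\varepsilon$. The assertion about \eqref{wave} follows from \eqref{layer}, \eqref{boot} and $z_t=x^*+o(1)$.

\emph{Step 5: the law at time $T$.} By Step 1 and \eqref{boot}, we have $m_t\ge0$ and $\dot m_t\le-cu_t$ on $[T_0-1,T]$. In particular $S_T\ge0$. Define
\[
\xi':=\min(\OX_T^+,S_T),\qquad\eta':=\OX_T^+-\xi'.
\]
The bound on $S_T$ in Step 4 gives $\|\xi'\|_Q\lesssim\kappa e^{(K-1)h}$.

By \eqref{split}, $\eta'\le\TX_T+P_T+G_{0,T}\eta$. At $t=T$, both \eqref{ku} and the bound on $\|P_T\|_k$ are valid with $k=p/2$ in case (I) and with $k=q$ in case (II). For these exponents $\psi(x)\le x^k$. Hence \eqref{psi}, \eqref{uT} and $q>7/2$ give
\[
e^{\alpha\Delta}\,\EE\psi(\eta')\lesssim u_T+e^{-q\gamma T}\le e^{-7\gamma h/2}.
\]

Next, $e^{-\lambda T_0}\EE|\OX_0|=o(\kappa)$. This follows from \eqref{K} in case (II), and from $\lambda\bar\tau=4\Theta\lambda/v>\theta$ in case (I). Since $\|R_T\|_q\lesssim\kappa$, we obtain
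\[
\EE|\OX_T|\lesssim\kappa,\qquad\EE\psi(\OX_T^-)\lesssim\EE\psi(G_{0,T}\OX_0^-)+\kappa^q\lesssim\kappa^q.
\]
The last inequality uses \eqref{negI} and \eqref{qtheta} in case (I), and \eqref{psi} and \eqref{K} in case (II).

It remains to bound $\xi'$ from below. Let $\Xi=\kappa\int_{T_0-1}^{T_0}G_{s,T_0}(\dot m_s)^-\rd s$, so that $\EE\,\Xi\ge c\kappa$. On $[T_0-c\alpha,T_0]$ we have $\dot u_t<0$, so $\dot m_t\le C/\alpha$ by \eqref{boot} and Lemma \ref{lem:free}(3). Using \eqref{apriori} for earlier times, we find $\EE H_{T_0}=o(\kappa)$. Since $m$ decreases on $[T_0,T]$, we have $H_T=G_{T_0,T}H_{T_0}$. Therefore
\[
\xi'\ge(S_T-H_T)^+\ge G_{T_0,T}\,(\Xi-H_{T_0})^+.
\]
The two factors on the right are independent, so
\[
\|\xi'\|_q\ge e^{-\gamma h}\,\EE[\Xi-H_{T_0}]\ge c\kappa e^{-\gamma h}.
\]
All five inequalities in \eqref{K} thus hold with a factor $\alpha^{-C}e^{ch}\ge\alpha$ to spare.
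\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:super}]
(1) For $\delta=0$, apply Proposition \ref{prop:cycle} once in case (I), which defines $t_1$, and then repeatedly in case (II). Its estimates are uniform over $\mc K$, so one value of $\alpha$ serves for all cycles.

Now fix such an $\alpha$ and let $\delta>0$. Let $\OX^\delta$ and $\OX$ solve \eqref{MF} with parameters $\delta$ and $0$, with the same Brownian motion $B$ and the same initial value of type (I) or (II). The second moments of $\OX$ are bounded uniformly over these data. Lemma \ref{lem:known}(2), It\^o's formula and Gr\"onwall's inequality therefore give
\[
\sup_{t\le T}\Big(\|\OX^\delta_t-\OX_t\|_q+|m^\delta_t-m_t|\Big)\le C_\alpha\delta,
\]
with $C_\alpha$ uniform over the data. Put $\xi''=\min(\xi',(\OX^\delta_T)^+)$ and $\eta''=(\OX^\delta_T)^+-\xi''$. Then
\[
0\le\xi'-\xi''\le|\OX^\delta_T-\OX_T|,\qquad\eta''\le\eta'+|\OX^\delta_T-\OX_T|.
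\]
The spare factor in Proposition \ref{prop:cycle} shows that $\operatorname{Law}(\OX^\delta_T)\in\mc K$ for $\delta\le\delta_0(\alpha)$. We also require $C_\alpha\delta_0\le\varepsilon/2$, and iterate as before.

(2) We may assume that $\varepsilon$ is small. Taking expectations in \eqref{MF} gives
\[
\kappa^{-1}\EE[\OX_t]=\kappa^{-1}e^{-\lambda t}\,\EE[\OX_0]+\lambda\int_0^te^{-\lambda(t-s)}m_s\,\rd s.
\]
We have $|m_s|\le C$, and both phases in \eqref{wave} have length at least $c\alpha$. So $\kappa^{-1}\EE[\OX_t]$ comes within $2\varepsilon$ of $0$, and within $2\varepsilon$ of $x^*$, at arbitrarily large times. By Lemma \ref{lem:finite}, $\EE[X^1_t]$ converges. The limit superior in (2) is thus at least $\kappa(x^*/2-2\varepsilon)\ge\kappa x^*/3$.
\end{proof}

For $\delta=0$, let $\kappa_*(\alpha)$ be the supremum of those $\kappa'\le1$ such that \eqref{UiT} holds for every $\kappa\in(0,\kappa')$ and every $\rho_0\in\mathscr P_{16}$. The constant in \eqref{UiT} may depend on $\alpha$, $\kappa$ and $\rho_0$.

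\begin{corollary}\label{cor}
Let $\delta=0$, $\lambda>3\sigma^2>0$ and $f(x)=\sum_{k=1}^df_k(x_k)$. Suppose that $f$ and the $f_k$ satisfy Assumption \ref{A1}, that each $f_k$ is $C^3$ with derivatives of at most polynomial growth, and that $f$ has a unique global minimizer $x^*\neq0$. Then
\[
\lim_{\alpha\to\infty}\frac1\alpha\log\frac1{\kappa_*(\alpha)}=\frac{\max_k\,(f_k(0)-\min f_k)}{1+2\lambda/\sigma^2}.
\]
\end{corollary}

\begin{proof}
For separable $f$ the right-hand side equals $\Theta$. Theorem \ref{thm:sub} gives $\kappa_*\ge e^{-\theta\alpha}$ for each $\theta>\Theta$ and all large $\alpha$.

Let $k$ attain the maximum. Then $x_k^*\neq0$, and after a reflection $x^*_k>0$. Take a compactly supported product law $\rho_0$ whose $k$-th factor satisfies Assumption \ref{A2}(2). The weight $\omega$ is a product. By uniqueness, the solution of \eqref{MF} is therefore the product of the one-dimensional solutions. For $\theta<\Theta$ close to $\Theta$ and $\kappa=e^{-\theta\alpha}$, the proof of Theorem \ref{thm:super} shows that $\EE[\OX_{t,k}]\ge\kappa x_k^*/2$ at arbitrarily large times. On the other hand, $\EE[X^1_t]\to0$ for every $N$ by Lemma \ref{lem:finite}. Hence $\kappa_*\le e^{-\theta\alpha}$ for all large $\alpha$.
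\end{proof}

For example, $f(x)=|x-x^*|^2$ with $x^*\ne0$ has $\Theta=\max_k|x^*_k|^2/p$. In this case \eqref{UiT} fails at $\kappa=e^{-\theta\alpha}$ for every fixed $\theta\in(0,\Theta)$, all large $\alpha$ and suitable $\rho_0$. A larger fixed $\lambda$ lowers the exponent, but does not remove the need for an exponentially small $\kappa$.

We end with the consequence for the output $\kappa^{-1}N^{-1}\sum_iX^i_T$ of \cite[Algorithm 1]{HK} when $\delta=0$. Its mean-field counterpart is $\kappa^{-1}\EE[\OX_T]$. In the setting of Theorem \ref{thm:sub} the two are close for all $T$ when $N$ is large, but both converge to the origin as $T\to\infty$. In the setting of Theorem \ref{thm:super} the mean-field output comes close to $x^*$ at arbitrarily large times, while the output of every finite swarm still converges to the origin.

\end{document}
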